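\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[The limits of spectral leakage]{Effective sample size and the limits of spectral leakage on general acquisition domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
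We estimate the spectral density of a stationary Gaussian field, in relative error, from one realization observed on a finite subset of $\Z^d$. The dynamic range may be exponentially large in the width of that set. Up to constants and a boundary layer of the domain, we determine the optimal error for each individual spectrum and frequency. It is the classical rate, with the number of samples replaced by the ratio of the spectral density to its Capon spectrum. A single estimator attains this error at all frequencies, whereas no fixed family of tapers does. We also prove a dichotomy: a frequency is either measurable at a polynomial rate or hidden from every estimator by an exponential margin. On convex domains the transition occurs at a critical aperture, given by a weighted extremal function.
\end{abstract}
\maketitle

\section{Introduction}
Let $X=\{X_n:n\in\Z^d\}$ be a real, centered, stationary Gaussian field with spectral density $S=e^f$, so that
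\[
\E\{X_nX_m\}=\int e^{i\langle n-m,\xi\rangle}e^{f(\xi)}\,d\xi .
\]
Integrals are taken over $\T^d=\R^d/2\pi\Z^d$ with respect to normalized Haar measure. We observe one realization of $X$ on a finite \emph{acquisition domain} $\Omega\subset\Z^d$ with $N_\Omega$ points, and write $\P_f$ for the law of the observation.

Our goal is to estimate $S$ in \emph{relative error}, that is, to estimate $f=\log S$. A bound $\|\widehat f-f\|_\infty\le\eps$ means that the corresponding covariance matrices satisfy $e^{-\eps}\Sigma\preceq\widehat\Sigma\preceq e^{\eps}\Sigma$. We work with the class
\[
\F(A)=\big\{f\in C^2(\T^d):\ f\text{ real and even},\ \|\nabla^2f(\xi)\|_s\le A\text{ for all }\xi\big\},
\]
where $\|\cdot\|_s$ is the spectral norm. The parameter $A$ may grow with $\Omega$, and the \emph{dynamic range} $\max S/\min S$ can be exponential in $A$.

For bounded $A$, relative and absolute errors are comparable once $S$ is normalized. On an interval, the optimal uniform error is then $(\log N_\Omega/N_\Omega)^{2/5}$ \cite{CRZ}. Romero and Speckbacher \cite{RS}, building on \cite{AbR,AnR}, showed that Thomson's multi-taper estimator \cite{Th} achieves it. They also proved upper and lower bounds on general domains. They asked for benchmarks that reflect the practice of tapering at high dynamic range, where the main difficulty is \emph{leakage}: power from strong frequencies contaminates the estimate at weak ones.

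Dahlhaus \cite{Da} analyzed leakage in relative error for time series, over classes of spectra that grow with the sample size. Karnik, Romberg and Davenport \cite{KRD} gave non-asymptotic bounds for Thomson's estimator in terms of the dynamic range. Marceca, Romero and Speckbacher \cite{MRS} recently found minimax rates on subdomains of the sphere, for moderately colored spectra. These works do not determine how much leakage is unavoidable for a given spectrum and a given domain.

This article answers that question. We show that a single explicit quantity decides which frequencies can be measured from $\Omega$, and how accurately.

\section{Results}
\subsection{The effective sample size}
For finite $\Lambda\subset\Z^d$, let $\Pol(\Lambda)$ be the space of trigonometric polynomials $b(\xi)=\sum_{n\in\Lambda}b_ne^{i\langle n,\xi\rangle}$. We regard them as tapers and write $X(b)=\sum_nb_nX_n$. Then $\E\{X(b)\overline{X(b')}\}=\int b\,\overline{b'}e^f$. The \emph{effective sample size} at the frequency $\xi$ is
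\begin{equation}\label{eq:B}
B_\Lambda(f,\xi):=\max_{0\ne b\in\Pol(\Lambda)}\frac{|b(\xi)|^2e^{f(\xi)}}{\int|b|^2e^f}=e^{f(\xi)}\sum_j|b_j(\xi)|^2,
\end{equation}
where $\{b_j\}$ is any orthonormal basis of $\Pol(\Lambda)$ in $L^2(e^f)$. We set $B_\emptyset=0$. The function $S/B_\Lambda$ is Capon's minimum variance spectrum \cite{Ca}, known in approximation theory as the Christoffel function. Clearly $B_\Lambda$ increases with $\Lambda$, and
\begin{equation}\label{eq:mass}
\int B_\Lambda(f,\xi)\,d\xi=N_\Lambda,\qquad B_\Lambda(0,\xi)=N_\Lambda .
\end{equation}
Thus $B_\Omega$ distributes the samples among the frequencies, evenly in the case of white noise.

For $s\ge0$ let $Q_s=[-s,s]^d\cap\Z^d$. The dilation and the erosion of $\Lambda$ are
\[
\Lambda^{+s}=\Lambda+Q_s,\qquad \Lambda^{-s}=\{n:\ n+Q_s\subseteq\Lambda\}.
\]
Put $N=\max\{N_\Omega,3\}$ and fix any $a\ge1$. Our bounds involve a boundary layer of width $r$, subject to
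\begin{equation}\label{eq:H}
1\le A\le ar,\qquad r\ge C_0\log^2N .
\end{equation}
Unless stated otherwise, all constants, including those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $a$. The constant $C_0$ is large and is chosen last. For $B\ge0$ we write
\[
\eps(B):=A^{\frac d{4+d}}\left(\frac{\log N}{B}\right)^{\frac2{4+d}},\qquad \eps(0)=\infty .
\]
This is the classical rate for recovering a function with Hessian bounded by $A$ from $B$ noisy samples.

\subsection{Optimal error at each frequency}
No regularity of $\Omega$ is assumed in the next three theorems.

\begin{theorem}\label{thm:upper}
Let $\Omega\subset\Z^d$ be finite and assume \eqref{eq:H}. There is an estimator $\widehat f:\T^d\to(-\infty,\infty]$, constructed from $\Omega,A,a,r$ only, with the following property. For every $f\in\F(A)$, with probability at least $1-N^{-10}$, we have $\widehat f\ge f$ on $\T^d$ and
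\begin{equation}\label{eq:upper}
\widehat f(\xi)-f(\xi)\lesssim\eps\big(B_{\Omega^{-r}}(f,\xi)\big)+\frac{A\log^2N}{r^2}
\end{equation}
at every $\xi$ where the right-hand side is at most a constant $c>0$.
\end{theorem}

The converse holds for each spectrum and each frequency separately.

\begin{theorem}\label{thm:lower}
Let $\Omega\subset\Z^d$ be finite, assume \eqref{eq:H}, and let $f\in\F(A)$ and $\xi\in\T^d$. Set $\delta=\min\{1,\eps(B_{\Omega^{+r}}(f,\xi))\}$. There is $g\in\F(2A)$ with $\|f-g\|_\infty\le1$ such that every estimator $\widetilde f$ satisfies
\[
\max_{u\in\{f,g\}}\P_u\big(|\widetilde f(\xi)-u(\xi)|\ge c\,\delta\big)\ge\frac1{4N}.
\]
\end{theorem}

\begin{rem}[\emph{The two bounds match}]\label{rem:match}
We have $B_{\Omega^{-r}}\lesssim N$; see \eqref{eq:sandwich} below. Hence the last term in \eqref{eq:upper} is dominated by the first when $r\ge N^{1/(d+2)}\log^2N$. At confidence $1-N^{-10}$, the two theorems then give the same error, logarithm included, except that one uses $\Omega^{-r}$ and the other $\Omega^{+r}$. By \eqref{eq:mass}, the set $U$ where $B_{\Omega^{+r}}>2B_{\Omega^{-r}}$ satisfies
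\[
\int_UB_\Omega(f,\xi)\,d\xi\le2\,(N_{\Omega^{+r}}-N_{\Omega^{-r}})
\]
for every $f$. So the frequencies where the bounds differ carry at most twice as many samples as the boundary layer. If $\Omega$ is a fixed shape dilated by $n$ and $A=O(n)$, then $r$ can be any small fixed fraction of $n$.

Some erosion is necessary. On $\Omega=\{2,4,\dots,2n\}$, the densities $1\pm\frac1{10}\cos\xi$ produce the same observations, although $B_\Omega\asymp n$ for both.
\end{rem}

\subsection{Visible and hidden frequencies}
Up to the boundary layer, the effective sample size is either large or exponentially small.

\begin{theorem}\label{thm:gap}
There is $\kappa=\kappa(d,a)\in(0,1]$ such that, for every finite $\Omega$ satisfying \eqref{eq:H}, every $f\in\F(A)$ and every $\xi\in\T^d$, the following hold.
\begin{enumerate}
\item[(i)] If $B_\Omega(f,\xi)\ge e^{-\kappa r}$, then $B_{\Omega^{+r}}(f,\xi)\ge(r/4)^d$.
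\item[(ii)] If $B_\Omega(f,\xi)\le e^{-\kappa r}$, then there is $g\in\F(2A)$ with
\[
g(\xi)\le f(\xi)-cA\qquad\text{and}\qquad\|\P_f-\P_g\|_{\mathrm{TV}}\le e^{-cr}.
\]
\end{enumerate}
\end{theorem}

In case (ii) we call $\xi$ \emph{hidden}: the power at $\xi$ can be divided by $e^{cA}$ with no detectable effect on the data. Part (i), applied to $\Omega^{-2r}$, shows that the smallness condition in Theorem \ref{thm:upper} can fail only at frequencies hidden from $\Omega^{-2r}$.

For convex domains the transition is sharp. Let $D\subset\R^d$ be a convex body with $0$ in its interior, let $\Omega_t=tD\cap\Z^d$, and let $V\in C^2(\T^d)$ be real and even. For $\lambda>0$ define
\begin{equation}\label{eq:Delta}
\Delta_\lambda(\xi)=\inf_{n\ge1}\ \inf_{0\neq b\in\Pol(\Omega_{\lambda n})}\ \frac1n\log\frac{\max_{\T^d}|b|^2e^{nV}}{|b(\xi)|^2e^{nV(\xi)}} .
\end{equation}
Up to normalization, this is the logarithm of a weighted Leja--Siciak extremal function. It measures how far tapers are from making $\xi$ the strongest frequency. The \emph{critical aperture} is
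\[
\lambda_*(\xi)=\inf\{\lambda>0:\Delta_\lambda(\xi)=0\}.
\]

\begin{corollary}\label{cor:convex}
The critical aperture is finite. Fix $\xi$ and $\lambda>0$, observe the field with spectral density $e^{nV}$ on $\Omega_{\lambda n}$, and put $A=n\max\{1,\sup\|\nabla^2V\|_s\}$. For large $n$, with constants independent of $n$, the following hold.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda_*(\xi)$, then the optimal error at $\xi$, in the sense of Theorems \ref{thm:upper} and \ref{thm:lower}, is of order $(n^{-d}\log^2n)^{1/(4+d)}$.
\item[(ii)] If $\lambda<\lambda_*(\xi)$, then there is $g\in\F(2A)$ with $g(\xi)\le nV(\xi)-cn$ and $\|\P_{nV}-\P_g\|_{\mathrm{TV}}\le e^{-cn}$.
\end{enumerate}
\end{corollary}

\begin{rem}[\emph{Diffused white noise}]
Take $V(\xi)=\sum_j(\cos\xi_j-1)$, which corresponds to white noise evolved under the lattice heat equation, and $D=[-\frac12,\frac12]^d$. For $d=1$, $\Delta_\lambda$ is a positive multiple of the slack in the variational inequality for the weighted equilibrium measure \cite[Section III.5]{ST}. For this weight the slack vanishes exactly where $\sin^2(\xi/2)\le\lambda$; see \cite{GW} and \cite[Section 4]{BDJ}. Since $B_\Omega$ factorizes over the coordinates, \eqref{eq:limit} below gives
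\[
\lambda_*(\xi)=\max_j\sin^2(\xi_j/2).
\]
\end{rem}

\subsection{Worst-case error and fixed tapers}
In the worst case, a dynamic range $e^A$ costs the samples that lie within a distance of order $A$ from the boundary. Let $R(\Omega,A)$ be the infimum of all $t$ for which some estimator satisfies $\P_f(\|\widehat f-f\|_\infty>t)\le N^{-10}$ for every $f\in\F(A)$.

\begin{corollary}\label{cor:erosion}
Suppose that $A\ge N^{1/(d+2)}\log^2N$ and that $\Z^d\setminus\Omega$ is a union of translates of $Q_A$. Then, for $N\ge N_0(d)$ and with constants depending only on $d$,
\[
\min\{1,\eps(N_{\Omega^{-cA}})\}\lesssim\min\{1,R(\Omega,A)\}\lesssim\eps(N_{\Omega^{-CA}}).
\]
The upper bound does not require the assumption on $\Z^d\setminus\Omega$.
\end{corollary}

A \emph{multi-taper estimator} is an estimator of the form
\begin{equation}\label{eq:mt}
\widehat S^{\mathrm{mt}}(\xi)=\sum_k\big|X\big(q_k(\cdot-\xi)\big)\big|^2,
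\end{equation}
with finitely many deterministic $q_k\in\Pol(\Omega)$. This includes Thomson's estimator with any bandwidth, any number of tapers and any fixed non-negative weights.

\begin{prop}\label{prop:mt}
For every finite $\Omega$, every $A\ge1$ and every estimator \eqref{eq:mt}, there are $f\in\F(A)$ and $\xi\in\T^d$ such that
\[
\P_f\Big(|\log\widehat S^{\mathrm{mt}}(\xi)-f(\xi)|>c\min\big\{1,(A^d/N)^{\frac2{4+d}}\big\}\Big)\ge\frac1{324},
\]
where $c>0$ depends only on $d$.
\end{prop}

For example, let $\Omega$ be a cube of side $n$ and let $A$ be a small multiple of $n$. Then no multi-taper estimator is uniformly consistent, while the estimator of Theorem \ref{thm:upper} has uniform error $O((n^{-d}\log^2n)^{1/(4+d)})$.

\subsection{Proofs}
The best tapers depend on the unknown spectrum, and only one realization is available to select them. Two observations resolve this difficulty. First, a change of size $\eta A$ in $f$ can be compensated by a filter of length $O(\sqrt\eta A)$. It is therefore enough to know $S$ up to an exponentially large factor, together with the slope of $f$ at the target frequency, and $O(A^d)$ families of tapers serve all of $\F(A)$. Second, after a suitable centering, a wrong family can only overestimate $S$, up to its nominal error. We thus take the smallest of the resulting upper confidence bounds.

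Minimizing output power is Capon's principle \cite{Ca}, and pointwise minima over several windows are used in radar imaging \cite{SDF}. Our compensating filters are fast decreasing polynomials in the sense of \cite{IT}. Comparing Christoffel functions by means of such polynomials is a standard technique, and the relation between Christoffel functions with varying weights and equilibrium measures is well known \cite{To,BBW}. The lower bounds use the two-point method \cite{Ts}.

\section{Conclusions}
Theorems \ref{thm:upper} and \ref{thm:lower} provide a benchmark for spectral estimation at high dynamic range: the intrinsic effect of leakage is to replace $N_\Omega$ by $B_\Omega(f,\xi)$. Given a model spectrum and a domain, this number is computed by inverting one covariance matrix. It shows which parts of the spectrum a planned acquisition can resolve. By Proposition \ref{prop:mt}, no fixed choice of tapers meets the benchmark, whatever their number.

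Some questions remain open. Our estimator uses the value of $A$, and we have not tried to make its constants practical. The upper bound is void when $\Omega^{-r}$ is empty, as happens when a fixed proportion of the samples is missing at random. For non-convex shapes the three theorems apply, but we do not know whether the limit \eqref{eq:limit} exists.

\section{Detailed proofs}
We identify $\T^d$ with $(-\pi,\pi]^d$, and $|x|$ is the Euclidean norm of this representative. Let $\G(A)$ be defined as $\F(A)$, but without evenness; \eqref{eq:B} makes sense on this class. Write $\osc f=\max f-\min f$. Since the gradient vanishes at a maximum, every $f\in\G(A)$ satisfies
\[
|\nabla f|\le\pi\sqrt d\,A,\qquad\osc f\le5dA .
\]
By \eqref{eq:B}, $B_\Lambda(f,\xi+t)=B_\Lambda(f(\cdot+t),\xi)$ and $B_\Lambda(g,\xi)\le e^{\osc(f-g)}B_\Lambda(f,\xi)$. Therefore
\begin{equation}\label{eq:lip}
B_\Lambda(f,\xi+t)\le e^{2\pi\sqrt dA|t|}B_\Lambda(f,\xi),\qquad f\in\G(A).
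\end{equation}
If $f$ is even, then so is $B_\Lambda(f,\cdot)$, as the substitution $b\mapsto\overline{b(-\,\cdot)}$ shows.

\subsection{Stability of the effective sample size}

\begin{lemma}\label{lem:window}
There is $C_1=C_1(d)\ge1$ with the following property. If $1\le L\le M$ and $v\in\R^d$ satisfies $|v|\le2\sqrt{ML}$, then there is $w\in\Pol(Q_{C_1\sqrt{ML}})$ with $w(0)=1$ and
\[
|w(x)|^2\le\exp\big(-\min\{\langle v,x\rangle+M|x|^2,\ L\}\big),\qquad x\in\T^d .
\]
If $v=0$, then also $|w(x)|^2\ge e^{-CM|x|^2}$.
\end{lemma}
\begin{proof}
Let $m=\lceil\sqrt{M/L}\rceil$ and
\[
\Phi(x)=\sum_{j=1}^d\frac1m\sum_{k=1}^m(1-\cos kx_j).
\]
Then $\Phi(x)\asymp\min\{1,m^2|x|^2\}$. Indeed, $1-\cos ky\asymp k^2y^2$ for $|y|\le\pi/m$ and $k\le m$, while $\sum_{k=1}^m\cos ky\le\pi/(2|y|)\le m/2$ for $\pi/m\le|y|\le\pi$. With a large constant $C'=C'(d)$, set
\[
\psi(x)=\frac1m\sum_{j=1}^dv_j\sin(mx_j)+C'L\,\Phi(x).
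\]
The first term is at least $\langle v,x\rangle-m|v||x|^2\ge\langle v,x\rangle-4M|x|^2$, and its modulus is at most $2\sqrt dL$. Using the former bound for $|x|\le1/m$ and the latter otherwise, we get
\[
\psi(x)\ge\min\{\langle v,x\rangle+M|x|^2,L\}.
\]
Let $\ell=\lceil\|\psi\|_\infty\rceil\lesssim L$ and $w=(1-\psi/(2\ell))^\ell$. Then $w\in\Pol(Q_{m\ell})$, $w(0)=1$ and $w^2\le e^{-\psi}$. If $v=0$, then $0\le\psi\lesssim M|x|^2$ and $w^2\ge e^{-2\psi}$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $f,g\in\G(M)$ with $\osc(f-g)\le L$, where $1\le L\le M$. Then, for all $\Lambda$, all $\xi$ and all $s\ge C_1\sqrt{ML}$,
\[
B_\Lambda(f,\xi)\le B_{\Lambda^{+s}}(g,\xi).
\]
\end{lemma}
\begin{proof}
Adding a constant to $g$, we may assume that $g(\xi)=f(\xi)$. Let $u(x)=(g-f)(\xi+x)$ and $v=\nabla u(0)$. Then $u\le L$ and $|u(x)-\langle v,x\rangle|\le M|x|^2$ on $\R^d$. Evaluating at $x=v/(2M)$ gives $|v|\le2\sqrt{ML}$. The polynomial of Lemma \ref{lem:window} thus satisfies $|w|^2e^u\le1$. For $b\in\Pol(\Lambda)$, the product $b'=b\,w(\cdot-\xi)$ lies in $\Pol(\Lambda^{+s})$, and $|b'|^2e^g\le|b|^2e^f$ with equality at $\xi$.
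\end{proof}

We record two consequences. Comparing $f\in\G(A)$ with $0$ in both directions, with $M=L=5dA$, we obtain for $A\ge1$
\begin{equation}\label{eq:sandwich}
N_{\Lambda^{-CA}}\le B_\Lambda(f,\xi)\le N_{\Lambda^{+CA}}\lesssim A^dN_\Lambda,\qquad C=5dC_1 .
\end{equation}
Under \eqref{eq:H}, a bounded number of translates of $Q_r$ cover $Q_{CA}$. Hence $B_{\Omega^{-r}}\lesssim N$, as claimed in Remark \ref{rem:match}.

For the second consequence, assume \eqref{eq:H} and fix from now on
\[
\eta=(12C_1a)^{-2},\qquad L=\max\{\eta A,\sqrt A\},\qquad\rho=\frac{\eta}{2\pi\sqrt d}.
\]
Then $1\le L\le A$ and, since $r\ge C_0$ is large, $3C_1\sqrt{AL}\le r/4$. For $F\in\G(A)$ and $|t|\le\rho$ we have $\osc(F(\cdot+t)-F)\le L$. Lemma \ref{lem:stab} with parameters $3A$ and $3L$ therefore shows that, for $F,F'\in\G(A)$,
\begin{equation}\label{eq:star}
\|F-F'\|_\infty\le L,\quad|\xi-\xi'|\le\rho\quad\Longrightarrow\quad B_\Lambda(F,\xi)\le B_{\Lambda^{+r/4}}(F',\xi').
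\end{equation}

\subsection{Proof of upper bounds}
We need a lower tail bound that is insensitive to the amount of leakage.

\begin{lemma}\label{lem:quad}
Let $Z_j$ be finitely many complex linear forms in a real centered Gaussian vector. Put $\Gamma=(\E\{Z_j\overline{Z_k}\})_{j,k}$ and $Y=\sum_j|Z_j|^2$. Suppose that $0\preceq\Gamma'\preceq\Gamma$, $\tr\Gamma'=\tau$ and $\|\Gamma'\|_s\le\beta$. Then, for $z>0$,
\[
\P\big(Y<\tau-2\sqrt{\tau\beta z}\big)\le e^{-z}.
\]
If $\Gamma'=\Gamma$, then also $\P(Y>\tau+2\sqrt{\tau\beta z}+2\beta z)\le e^{-z}$.
\end{lemma}
\begin{proof}
Write $Y=\gamma^TH\gamma$, where $\gamma$ is a real standard Gaussian vector and $H\succeq0$ is Hermitian with the same non-zero eigenvalues as $\Gamma$. By Weyl's monotonicity theorem, lowering the eigenvalues of $H$ produces a matrix $0\preceq H'\preceq H$ with the same non-zero eigenvalues as $\Gamma'$. Hence $Y\ge\gamma^T(\operatorname{Re}H')\gamma$, with equality if $\Gamma'=\Gamma$.

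The last form is distributed as $\sum_i\alpha_i\gamma_i^2$, with $0\le\alpha_i\le\beta$ and $\sum_i\alpha_i=\tau$. By \cite[Lemma 1]{LM}, such a sum falls below $\tau-2\|\alpha\|_2\sqrt z$ with probability at most $e^{-z}$. It exceeds $\tau+2\|\alpha\|_2\sqrt z+2\|\alpha\|_\infty z$ with probability at most $e^{-z}$. Finally, $\|\alpha\|_2^2\le\tau\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\Omega^{-r}=\emptyset$, take $\widehat f\equiv\infty$. Otherwise $N\ge N_{Q_r}\ge r^d$. Let $\Lambda=(\Omega^{-r})^{+r/4}$.

\smallskip
\noindent{\bf Step 1}. \emph{Reference spectra}.
Let $\G_0=\{F\in\G(A):F(0)=0\}$. The functions $F/A$, $F\in\G_0$, are uniformly bounded and uniformly Lipschitz. Moreover $L\ge\eta A$ and $|\nabla F(0)|\lesssim A$. Hence there is a set $\mathcal N\subset\G_0$ with $O(A^d)$ elements such that every $F\in\G_0$ \emph{matches} some $F_0\in\mathcal N$, in the sense that
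\[
\|F-F_0\|_\infty\le L,\qquad|\nabla F(0)-\nabla F_0(0)|\le1 .
\]
To each $F_0\in\mathcal N$ we associate
\begin{gather*}
p=\nabla F_0(0),\qquad B(x)=B_\Lambda(F_0,x),\qquad B_0=\min_{|x|\le\rho}B(x),\\
h=\Big(\frac{\log N}{A^2B_0}\Big)^{\frac1{4+d}}+\frac{24C_1\log N}{r}.
\end{gather*}
Thus
\begin{equation}\label{eq:h}
Ah^2\asymp\eps(B_0)+\frac{A\log^2N}{r^2}.
\end{equation}
We \emph{retain} $F_0$ if $Ah^2\le c_0$, where $c_0\le\rho^2$ is a small constant. The implied constants in Steps 2--4 do not depend on $c_0$. For retained $F_0$ we have $h\le\sqrt A\,h\le\rho\le(100\pi\sqrt d)^{-1}$.

\smallskip
\noindent{\bf Step 2}. \emph{A multi-taper estimator for each reference spectrum}.
Fix a retained $F_0$. Lemma \ref{lem:window}, with $v=0$ and parameters $3A$ and $3L$, gives $w_1\in\Pol(Q_{r/4})$ with
\begin{equation}\label{eq:w1}
e^{-CA|x|^2}\le|w_1(x)|^2\le\exp\big(-3\min\{A|x|^2,L\}\big).
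\end{equation}
With $v=0$ and parameters $3h^{-2}\log N$ and $3\log N$, it gives $w\in\Pol(Q_{r/8})$ with $|w|^2\le N^{-3}$ for $|x|\ge h$. Since $w(0)=1$, the Cauchy--Schwarz inequality yields $\int|w|^2\ge1/N$. Let $w_2\in\Pol(Q_{r/4})$ be the convolution of $|w|^2/\int|w|^2$ with the indicator function of $\{|x|\le2h\}$. Then
\begin{equation}\label{eq:w2}
0\le w_2\le1,\qquad w_2\ge\tfrac12\ \text{ for }|x|\le h,\qquad w_2\le N^{-2}\ \text{ for }|x|>3h .
\end{equation}
Put $G=w_1w_2$ and $K=\int_{|x|\le3h}|G|^2B$. Then $|G|\le1$ and $K\gtrsim h^dB_0$. By the choice of $h$,
\begin{equation}\label{eq:K}
\frac{\log N}{K}\lesssim(Ah^2)^2 .
\end{equation}
Let $\mu$ be the probability measure with density $|G|^2B/K$ on $\{|x|\le3h\}$, and let $\bar x$ be its barycenter. The set
\[
T=\{\pm he_j-\bar x:\ j=1,\dots,d\}
\]
consists of $2d$ points of norm at most $4h$. Let $\{b_j\}$ be an orthonormal basis of $\Pol(\Lambda)$ in $L^2(e^{F_0})$. The tapers $Gb_j$ belong to $\Pol(\Omega)$, and we define
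\[
\widehat S_{F_0}(\xi)=\frac1{2dK}\sum_{t\in T}e^{-\langle p,t\rangle}\sum_j\big|X\big((Gb_j)(\cdot-\xi-t)\big)\big|^2 .
\]

Now fix $f\in\F(A)$ and $\xi$. Set $F=f(\xi+\cdot)-f(\xi)\in\G_0$, $\theta=\nabla F(0)-p$, and
\[
R_t(x)=F(t+x)-\langle p,t\rangle-F_0(x).
\]
Then $e^{-f(\xi)}\widehat S_{F_0}(\xi)=(2dK)^{-1}\sum_{t\in T}Y_t$, where $Y_t$ is a sum of squares as in Lemma \ref{lem:quad}. Its matrix is $\Gamma[\,|G|^2e^{R_t}]$, where
\[
\Gamma[\omega]:=\Big(\int b_j\overline{b_k}\,\omega\,e^{F_0}\Big)_{j,k}.
\]
The map $\omega\mapsto\Gamma[\omega]$ is monotone. For $\omega\ge0$ we have $\tr\Gamma[\omega]=\int\omega B$ and $\|\Gamma[\omega]\|_s\le\sup\omega$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
|R_t(x)-\langle\theta,t+x\rangle|\le29Ah^2,\qquad|x|\le3h,\ t\in T .
\end{equation}
Let $z=14\log N$. Let $\zeta=\langle\theta,t+x\rangle$, where $t$ is uniform on $T$ and $x\sim\mu$ is independent of $t$. The conditional mean of $\zeta$ given $t$ takes the values $\pm h\theta_j$, each with weight $1/(2d)$. In particular, $\E\zeta=0$.

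\smallskip
\noindent{\bf Step 3}. \emph{No reference spectrum underestimates}.
Here we do not assume that $F$ matches $F_0$. By \eqref{eq:taylor} and the inequality $e^y\ge(1+y)_+$,
\[
|G|^2e^{R_t}\ge\omega_t:=e^{-29Ah^2}\,|G|^2\,\big(1+\langle\theta,t+x\rangle\big)_+\,\mathbf 1_{\{|x|\le3h\}} .
\]
We have $\sup\omega_t\le\beta:=1+7h|\theta|$. By Jensen's inequality, the average $\bar\tau$ of the traces $\int\omega_tB$ over $t\in T$ satisfies
\[
\bar\tau=e^{-29Ah^2}K\,\E(1+\zeta)_+\ge e^{-29Ah^2}K\max\Big\{1,\frac{h|\theta|}{2d}\Big\}.
\]
Consequently $\beta\lesssim\bar\tau/K$. Apply Lemma \ref{lem:quad} to each $Y_t$, and use the concavity of the square root and \eqref{eq:K}. With probability at least $1-2de^{-z}$,
\[
\frac1{2d}\sum_{t\in T}Y_t\ge\bar\tau-2\sqrt{\bar\tau\beta z}\ge\bar\tau\,(1-CAh^2).
\]
If $c_0$ is small, this gives
\begin{equation}\label{eq:below}
\log\widehat S_{F_0}(\xi)\ge f(\xi)-CAh^2 .
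\end{equation}

\smallskip
\noindent{\bf Step 4}. \emph{A matching reference spectrum does not overestimate}.
Suppose that $F$ matches $F_0$, so that $|\theta|\le1$. Write
\[
R_t(x)=[F(t+x)-F(x)-F(t)]+[F(t)-\langle p,t\rangle]+[F(x)-F_0(x)].
\]
Since $\pi\sqrt{dA}\,|t|\le1$ and $\sqrt A\le L$, the first bracket is at most
\[
A|t||x|\le\min\{1+A|x|^2,L\}.
\]
The second is at most $|t|+A|t|^2\le2$. The third is at most
\[
\min\{|x|+A|x|^2,L\}\le\min\{1+2A|x|^2,L\}.
\]
Hence $R_t(x)\le4+3\min\{A|x|^2,L\}$, and \eqref{eq:w1} yields
\[
|G|^2e^{R_t}\le e^4w_2^2\le e^4\qquad\text{on }\T^d .
\]
Let $\bar\tau$ now be the average of the full traces $\int|G|^2e^{R_t}B$. We use \eqref{eq:taylor} for $|x|\le3h$. Elsewhere we use \eqref{eq:w2} and $\int B\le N$. This gives
\[
\bar\tau\le e^{29Ah^2}K\,\E e^\zeta+e^4N^{-3}.
\]
Since $\E\zeta=0$ and $|\zeta|\le7h\le1$, we have $\E e^\zeta\le1+49h^2$. Moreover $K\gtrsim1$ by \eqref{eq:K}, and $Ah^2\ge r^{-2}\ge N^{-2}$. Thus $\bar\tau\le K(1+CAh^2)$. Lemma \ref{lem:quad} with $\beta=e^4$ and \eqref{eq:K} show that, with probability at least $1-2de^{-z}$,
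\begin{equation}\label{eq:above}
\log\widehat S_{F_0}(\xi)\le f(\xi)+CAh^2 .
\end{equation}

\smallskip
\noindent{\bf Step 5}. \emph{The minimum}.
Choose a grid of $O(r^{2d})$ points, and assign to each $\xi\in\T^d$ a grid point $\xi'$ with $|\xi-\xi'|\le r^{-2}$. With a large constant $C_2$, define
\[
\widehat f(\xi)=\min_{F_0\text{ retained}}\big\{\log\widehat S_{F_0}(\xi')+C_2A\,h(F_0)^2\big\},\qquad\min\emptyset=\infty .
\]
There are $O(r^{3d})=O(N^3)$ pairs consisting of a grid point and a reference spectrum, and $N\ge C_0$ is large. So, with probability at least $1-N^{-10}$, \eqref{eq:below} holds for all pairs with $F_0$ retained, and \eqref{eq:above} holds for those that also match. We work on this event.

Since $|f(\xi)-f(\xi')|\lesssim Ar^{-2}\le Ah^2$, \eqref{eq:below} gives $\widehat f\ge f$ everywhere. Given $\xi$, choose $F_0$ matched by $f(\xi'+\cdot)-f(\xi')$. By \eqref{eq:star} and \eqref{eq:lip},
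\[
B_0\ge B_{\Omega^{-r}}(f,\xi')\gtrsim B_{\Omega^{-r}}(f,\xi).
\]
By \eqref{eq:h}, $Ah^2$ is therefore at most a constant times the right-hand side of \eqref{eq:upper}. If the latter is small enough, then $F_0$ is retained, and \eqref{eq:above} proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of lower bounds}
We use two standard facts on the Kullback--Leibler divergence \cite[Section 2.4]{Ts}. For probability measures $\P,\mathbb Q$ and any event $E$,
\begin{equation}\label{eq:BH}
\|\P-\mathbb Q\|_{\mathrm{TV}}^2\le\KL(\P,\mathbb Q),\qquad \P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\KL(\P,\mathbb Q)}.
\end{equation}

\begin{lemma}\label{lem:two}
Let $f\in\F(A)$, $0<h\le1$, and suppose that $B_\Omega(f,\xi+t)\le B$ for $|t|\le h$. Assume that $Ah^2\le1$ or $A^2h^{4+d}B\le1$. Then there is $g\in\F(2A)$ with
\[
\|f-g\|_\infty\le Ah^2,\qquad g(\xi)\le f(\xi)-c_dAh^2,\qquad\KL(\P_g,\P_f)\le A^2h^{4+d}B .
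\]
\end{lemma}
\begin{proof}
Fix a smooth even function $\chi$, supported in the unit ball, with $0\le\chi\le\frac14$, $\chi(0)>0$ and $\|\nabla^2\chi\|_s\le\frac12$. Let $g=f-\phi$, where $\phi$ is the periodization of
\[
Ah^2\Big[\chi\Big(\frac{\cdot-\xi}h\Big)+\chi\Big(\frac{\cdot+\xi}h\Big)\Big].
\]
Only the bound on the divergence needs proof. Let $\Sigma_f,\Sigma_g$ be the covariance matrices on $\Omega$. The eigenvalues of $\Sigma_f^{-1}\Sigma_g$ are $1-\alpha_i$, where the $\alpha_i$ are the eigenvalues of multiplication by $1-e^{-\phi}$, compressed to $\Pol(\Omega)\subset L^2(e^f)$. Thus $0\le\alpha_i\le Ah^2/2$.

The support of $\phi$ has measure at most $h^d$. Bessel's inequality, \eqref{eq:B} and the evenness of $B_\Omega(f,\cdot)$ give
\[
\sum_i\alpha_i^2\le\int\phi^2B_\Omega(f,\cdot)\le\tfrac14A^2h^{4+d}B .
\]
Under either assumption, $\alpha_i\le\frac12$. Therefore
\[
\KL(\P_g,\P_f)=\frac12\sum_i\big(-\alpha_i-\log(1-\alpha_i)\big)\le\sum_i\alpha_i^2 .\qedhere
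\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h=\rho\sqrt{\delta/A}\le\rho$. By \eqref{eq:star}, Lemma \ref{lem:two} applies with $B=B_{\Omega^{+r}}(f,\xi)$. It gives $g$ with $f(\xi)-g(\xi)\gtrsim\delta$ and
\[
\KL(\P_g,\P_f)\le A^{-d/2}\delta^{(4+d)/2}B\le\log N .
\]
Now apply \eqref{eq:BH} to the event $\{\widetilde f(\xi)\ge(f(\xi)+g(\xi))/2\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mt}]
Let $Y=e^{-f(\xi)}\widehat S^{\mathrm{mt}}(\xi)$ and $0<\delta\le\frac16$. Suppose that $\P_f(|\log Y|>\delta)<1/324$ for all $f\in\F(A)$ and all $\xi$. We show that $\delta^{(4+d)/2}\gtrsim A^d/N$.

Since $Y-1$ is a Gaussian polynomial of degree two, hypercontractivity \cite[Chapter 5]{Ja} gives $\E(Y-1)^4\le81(\E(Y-1)^2)^2$. By the Paley--Zygmund inequality, $(Y-1)^2$ is at least half its mean with probability at least $1/324$. Hence
\begin{equation}\label{eq:mse}
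\E(Y-1)^2\le2(e^\delta-1)^2\le9\delta^2 .
\end{equation}
Let $\Psi=\sum_k|q_k|^2$ and $H_{n,m}=\sum_k(q_k)_n\overline{(q_k)_m}$. For $f=0$ and $\xi=0$, we have $\E Y=\int\Psi$ and
\[
\operatorname{Var}Y=2\|\operatorname{Re}H\|_F^2=\|H\|_F^2+\tr(H\overline H)\ge\|H\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Each Fourier coefficient of $\Psi$ is the sum of the at most $N$ entries on one diagonal of $H$. So \eqref{eq:mse} gives
\[
\Big|\int\Psi-1\Big|\le3\delta,\qquad\int\Psi^2\le9N\delta^2 .
\]
For $f(y)=\pm A\cos y_j$ and $\xi=(\frac\pi2,\dots,\frac\pi2)$, we have $\E Y=\int\Psi(x)e^{\mp A\sin x_j}dx$. Averaging over the two signs yields $\int\Psi\,(\cosh(A\sin x_j)-1)\le6\delta$, and hence $\int\Psi\sin^2x_j\le12\delta/A^2$.

By Markov's inequality, the set $U=\{\sum_j\sin^2x_j\le48d\delta/A^2\}$ satisfies $\int_U\Psi\ge\frac14$. Its measure is $O((\delta/A^2)^{d/2})$. The Cauchy--Schwarz inequality now gives $1\lesssim(\delta/A^2)^{d/2}N\delta^2$, as required.
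\end{proof}

\subsection{Proof of the dichotomy and the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $\kappa=\rho/(12C_1)$.

\smallskip
\noindent(i) Choose $b\in\Pol(\Omega)$ with $\int|b|^2e^f=1$ and $|b(\xi)|^2e^{f(\xi)}\ge e^{-\kappa r}$. By \eqref{eq:sandwich} and \eqref{eq:H},
\[
|b|^2e^f\le B_\Omega(f,\cdot)\le CA^dN\le e^{\kappa r}.
\]
Lemma \ref{lem:window}, with $v=0$ and parameters $3\kappa r/\rho^2$ and $3\kappa r$, gives $w\in\Pol(Q_{r/4})$ with $w(0)=1$ and $|w|^2\le e^{-3\kappa r}$ for $|x|\ge\rho$. Let $b'=b\,w(\cdot-\xi)$. Then $|b'|^2e^f$ is at least $e^{-\kappa r}$ at $\xi$, and at most $e^{-2\kappa r}$ at distance $\rho$ or more from $\xi$. It therefore attains its maximum at a point $\xi'$ with $|\xi'-\xi|\le\rho$.

Test \eqref{eq:B} at $\xi'$ with the product of $b'$ and the Dirichlet kernel $\sum_{n\in Q_{r/4}}e^{i\langle n,\cdot-\xi'\rangle}$. This gives
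\[
B_{\Omega^{+r/2}}(f,\xi')\ge N_{Q_{r/4}}\ge(r/4)^d .
\]
By \eqref{eq:star}, $B_{\Omega^{+r}}(f,\xi)$ is at least as large.

\smallskip
\noindent(ii) Let $h=\kappa/(4\pi\sqrt d\,a)$. By \eqref{eq:lip}, $B_\Omega(f,\xi+t)\le e^{-\kappa r/2}$ for $|t|\le h$. Since $r$ is large, $A^2e^{-\kappa r/2}\le e^{-\kappa r/3}$. The claim follows from Lemma \ref{lem:two} and \eqref{eq:BH}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
Let $\ell_n/n$ be the inner infimum in \eqref{eq:Delta}. By convexity, $\Omega_{\lambda n}+\Omega_{\lambda m}\subseteq\Omega_{\lambda(n+m)}$. Multiplying polynomials shows that $\ell_n$ is subadditive, so $\ell_n/n\to\Delta_\lambda(\xi)$. For $b\in\Pol(\Omega_{\lambda n})$, \eqref{eq:sandwich} gives
\[
\int|b|^2e^{nV}\le\max|b|^2e^{nV}\le Cn^d\int|b|^2e^{nV}.
\]
It follows that
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac1n\log B_{\Omega_{\lambda n}}(nV,\xi)=-\Delta_\lambda(\xi).
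\end{equation}
The function $\lambda\mapsto\Delta_\lambda(\xi)$ is non-negative and non-increasing. It vanishes for large $\lambda$, because then the lower bound in \eqref{eq:sandwich} is at least $1$. Thus $\lambda_*(\xi)<\infty$.

For (i), fix $\lambda'\in(\lambda_*(\xi),\lambda)$. Let $r=\gamma n$, with $\gamma>0$ so small that $(\Omega_{\lambda'n})^{+r}\subseteq(\Omega_{\lambda n})^{-r}$. Then \eqref{eq:H} holds for large $n$, with $a$ independent of $n$. By \eqref{eq:limit}, Theorem \ref{thm:gap}(i) applies to $\Omega_{\lambda'n}$. Together with \eqref{eq:sandwich}, this gives
\[
n^d\lesssim B_{(\Omega_{\lambda n})^{-r}}(nV,\xi)\le B_{(\Omega_{\lambda n})^{+r}}(nV,\xi)\lesssim n^d .
\]
Theorems \ref{thm:upper} and \ref{thm:lower} now yield the stated rate.

For (ii), we have $\Delta_\lambda(\xi)>0$. By \eqref{eq:limit}, Theorem \ref{thm:gap}(ii) applies with $r=n\Delta_\lambda(\xi)/2$.
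\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:erosion}]
The upper bound follows from Theorem \ref{thm:upper} with $r=A$ and $a=1$, Remark \ref{rem:match} and \eqref{eq:sandwich}.

For the lower bound, let $s=\lfloor cA\rfloor$ with $c$ small, and let
\[
f(x)=\frac A2\sum_{j=1}^d(1-\cos x_j)\ge\frac{A|x|^2}{\pi^2}.
\]
Then $f\in\F(A/2)$. Let $b\in\Pol(\Omega)$ satisfy $\int|b|^2e^f=1$. We show that its coefficients are tiny near the boundary.

If $m\in\Omega\setminus\Omega^{-s}$, then $\Z^d\setminus\Omega$ contains a cube $l+\{0,\dots,2s\}^d$ with $\|m-l\|_\infty\le3s$. Put $u_j=e^{ix_j}-1$. Let $P(u)$ be the Taylor polynomial at $u=0$, of total degree $s-1$, of
\[
\prod_{j=1}^d(1+u_j)^{m_j-l_j}=e^{i\langle m-l,x\rangle}.
\]
The product is bounded by $2^{3ds}$ on the polydisc $\|u\|_\infty\le\frac12$. By Cauchy's estimate, its homogeneous part of degree $k$ is at most $2^{3ds}(2\|u\|_\infty)^k$ in modulus. Summing over $k\ge s$ if $\|u\|_\infty\le\frac14$, and over $k<s$ otherwise, we find that
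\[
E(x):=e^{i\langle m,x\rangle}-e^{i\langle l,x\rangle}P(u)\qquad\text{satisfies}\qquad|E(x)|\le(C|x|)^s .
\]
The frequencies of $e^{i\langle l,x\rangle}P(u)$ lie outside $\Omega$, so $b_m=\int b\,\overline E$. If $c$ is small, then
\[
|b_m|^2\le\int|E|^2e^{-f}\le\sup_{y\ge0}\,(Cy)^{2s}e^{-Ay^2/\pi^2}\le(C's/A)^s\le e^{-s}.
\]
Since also $\sum_m|b_m|^2\le1$, we obtain $\|b\|_\infty\le N_{\Omega^{-s}}^{1/2}+Ne^{-s/2}$. For $N\ge N_0(d)$, it follows that
\[
B_\Omega(f,t)\le B:=C(N_{\Omega^{-s}}+1),\qquad|t|\le A^{-1/2}.
\]
Set $\delta=\min\{1,\eps(B)\}\asymp\min\{1,\eps(N_{\Omega^{-s}})\}$. Apply Lemma \ref{lem:two} at $\xi=0$, with $A/2$ in place of $A$ and with $h=\sqrt{\delta/A}$. We obtain $g\in\F(A)$ with $f(0)-g(0)\gtrsim\delta$ and $\KL(\P_g,\P_f)\le\log N$. Since $1/(4N)>N^{-10}$, \eqref{eq:BH} gives $R(\Omega,A)\gtrsim\delta$.
\end{proof}

\end{document}
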